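# The Worst-Case Rate of Sequential Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian quadrature (SBQ) adds, one at a time, the node that most reduces the posterior variance of an integral. Huszár and Duvenaud observed convergence faster than $1/N$, but for a general target the known guarantee is $O(N^{-1/2})$. We study Matérn kernels of order $\nu$ and arbitrary compactly supported targets. On the line, for half-integer $\nu\ge3/2$, we prove the rate $N^{-\nu(\nu+1)/\lfloor4\nu/3\rfloor}$. This rate is sharp up to a constant when each greedy step is solved to a fixed relative tolerance, however small. It is strictly slower than the rate of optimal quadrature. In dimension $d\ge2$ we prove that SBQ beats $1/N$ by a power of $N$ whenever $\nu>d/2$, which is the whole range in which any rule can do so.

## 1 INTRODUCTION

**The problem: rates.** Bayesian quadrature estimates $\int f\,dp$ by a weighted sum of $N$ values of $f$. Huszár and Duvenaud (2012) identified its posterior variance with the squared maximum mean discrepancy (MMD) of the optimally weighted nodes. They analysed the greedy minimisation of this quantity through approximate submodularity. Their guarantee carries an additive loss that grows with $N$, and they left the rate of convergence open.

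Write $\epsilon_N$ for the MMD after $N$ steps. For a Matérn kernel of order $\nu$ on $\mathbb R^d$, put $s=\nu+d/2$. The best possible rate is $N^{-s/d}$. Karvonen and Santin (2026) showed that SBQ attains it if $p$ is doubling and its support satisfies a cone condition. We ask what happens when $p$ has no such regularity.

**Summary of contributions.** Our main result determines the worst-case rate on the line. For $\nu\in\{3/2,5/2,\dots\}$ let
$$\alpha_\nu=\frac{\nu(\nu+1)}{\lfloor4\nu/3\rfloor}.$$
Theorem 1 gives $\epsilon_N=O(N^{-\alpha_\nu})$, uniformly over all targets on a bounded interval. Theorem 2 gives a matching lower bound for any positive tolerance in the greedy step. For $\nu=3/2$ the lower bound does not rely on the tolerance. We have $\frac34(\nu+1)\le\alpha_\nu<s$, so SBQ profits from every increase in smoothness but falls short of the optimal rate.

Our second result, Theorem 3, concerns $d\ge2$ and real $s>d$. For every compactly supported target,
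$$\epsilon_N=O(N^{-\alpha})\qquad\text{for all }\ \alpha<1+\frac{\min(1,\,s-d)}{\max(d,\,2s-3)}.$$
In the plane with $1<\nu\le3/2$, the right side is the optimal exponent $s/d$. Section 6 extends the exponents to targets with finite moments of all orders, such as Gaussian mixtures.

## 2 SEQUENTIAL BAYESIAN QUADRATURE

### 2.1 Residual and Gain

Let $\Lambda=(1-\Delta)^{1/2}$ and $\|f\|_t=\|\Lambda^tf\|_{L^2}$. After rescaling, the Matérn kernel is $k(x-y)$ with $\Lambda^{2s}k=\delta_0$. Its Hilbert space is $\mathcal H=H^s(\mathbb R^d)$, with norm $\|\cdot\|=\|\cdot\|_s$.

For a finite node set $X$, let $V$ be the space of functions in $\mathcal H$ that vanish on $X$, and let $\Pi$ be the orthogonal projection onto $V$. Multiplication by a smooth function with bounded derivatives preserves $V$. Define the residual and the power function by
$$r=\Pi(k*p),\qquad P(x)=\sup\{|f(x)|:f\in V,\ \|f\|\le1\}.$$
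The MMD with optimal weights is $\epsilon=\|r\|$, and
$$\langle r,f\rangle=\int f\,dp\quad(f\in V),\qquad\text{so}\qquad\epsilon^2=\int r\,dp.\tag{1}$$
Moreover $\Lambda^{2s}r$ equals $p$ minus a signed measure on $X$.

Adding a node $x\notin X$ lowers $\epsilon^2$ by $g(x)^2$, where $g=|r|/P$ is the *gain*. Put $c=\sup_{x\notin X}g(x)$. Then
$$|r|\le cP\lesssim c\quad\text{on }\mathbb R^d,\qquad c\le\epsilon.\tag{2}$$

The supremum need not be attained. As is standard, we fix $\gamma\in(0,1]$ and call a node sequence a *$\gamma$-run* if it starts from the empty set and each new node has gain at least $\gamma c$. Exact SBQ is the case $\gamma=1$. Nodes are sought in all of $\mathbb R^d$. If $c=0$, the error is zero and the run stops.

Constants in $\lesssim$ may depend on $\nu,d,\gamma$ and on fixed cutoffs and exponents. They never depend on $X$, $p$ or $N$.

### 2.2 Known Convergence Rates

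For bounded kernels, SBQ has $\epsilon_N=O(N^{-1/2})$ (Santin, Karvonen and Haasdonk, 2022), by an argument of DeVore and Temlyakov (1996). Khanna, Hodgkinson and Mahoney (2021) obtain geometric rates under conditioning and realisability assumptions. For the uniform distribution on a cube, every $N$-point rule has error at least a constant times $N^{-s/d}$ (see Novak, 1988).

The closest work is that of Karvonen and Santin (2026), who treat Sobolev kernels on bounded domains. Building on Li and Siegel (2024), they show that maximising $|r|$ instead of $g$ gives $N^{-s/d}$ uniformly over all targets. For SBQ their general bound is $N^{-1/2}$, and their Theorem 23 improves it to $N^{-s/d}$ for doubling targets. Section 5 adopts their strategy of bounding an average of $P$ in terms of $\epsilon$. On the line we need a different strategy, which also counts the steps of large gain.

## 3 THE RATE ON THE LINE

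In Sections 3 and 4, $d=1$ and $s\ge2$ is an integer. Thus $\|f\|^2=\sum_j\binom sj\int|f^{(j)}|^2$. We write $\|f\|_I$ for the same expression over an interval $I$, and $L=(1-\partial^2)^s$. Set
$$q=\lceil2\nu/3\rceil,\qquad\beta=\nu-q.$$
Then
$$q\le s-1,\qquad\beta\ge\tfrac12,\qquad2\nu\le3q\le2\nu+2,\qquad\nu+\beta=\lfloor4\nu/3\rfloor.$$

Let $D(x)$ and $h(x)$ be the distances from $x$ to its nearest and its $s$-th nearest node. Both are capped at $1$, and equal $1$ if that node does not exist. Both are 1-Lipschitz. For $\rho\ge h(x)$ and $I=[x-\rho,x+\rho]$,
$$\sup_I|f^{(j)}|\lesssim\min(\rho,1)^{\nu-j}\,\|f\|_I\qquad(f\in V,\ j<s).\tag{3}$$
For $\rho<1$ this holds because, by Rolle's theorem, each of $f,\dots,f^{(s-1)}$ has a zero in $I$. For $\rho\ge1$ it is the Sobolev embedding.

### 3.1 Counting Large Gains

A point can have nearly maximal gain only if the target has mass near it. The proof combines Widman's (1971) hole-filling device with a Caccioppoli inequality (see Giaquinta, 1983).

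**Proposition 1.** *For each $\theta>0$ there is $K=K(\nu,\theta)\ge1$ such that, for every finite positive measure $p$, every $X$ and every $x\notin X$, with $h=h(x)$,*
$$g(x)^2\le\theta^2c^2+K\,c\,h^\nu\,p([x-Kh,x+Kh]).$$

*Proof.* Let $B_\rho=[x-\rho,x+\rho]$, $E(\rho)=\|r\|_{B_\rho}^2$ and $S(\rho)=c\rho^\nu p(B_{2\rho})$. Fix $\rho\ge h$ and put $\rho_0=\min(\rho,1)$. By (2) and (3), $|r|\lesssim c\rho_0^\nu$ on $B_{2\rho}$.

For $\rho\le a<b\le2\rho$, take a cutoff $\varphi$ equal to $1$ on $B_a$ and supported in $B_b$. Apply (1) to $\varphi r$ and expand by the Leibniz rule. With $A=B_b\setminus B_a$,
$$E(a)\lesssim S(\rho)+\sqrt{E(b)-E(a)}\sum_{i<j\le s}(b-a)^{i-j}\|r^{(i)}\|_{L^2(A)}.\tag{4}$$

First take $a=\rho$ and $b=2\rho$. The sum in (4) is $\lesssim\sqrt{E(2\rho)}$, by (3) if $\rho\le1$ and trivially otherwise. Hence
$$E(\rho)\le C\big(E(2\rho)-E(\rho)\big)+\tfrac12E(2\rho)+CS(\rho).$$
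Rearranging gives, for some $\lambda=\lambda(\nu)<1$,
$$E(\rho)\le\lambda E(2\rho)+CS(\rho).\tag{5}$$

Next take $b\le\rho+\rho_0$, so that $w=b-a\le1$. On an interval of length $w$, for $i<s$ and any $\delta>0$,
$$w^{i-s}\|r^{(i)}\|_{L^2}\le\delta\|r^{(s)}\|_{L^2}+C_\delta w^{-s}\|r\|_{L^2}.$$
So (4) gives $E(a)\le\frac12E(b)+Cc^2(\rho_0/w)^{2\nu}+CS(\rho)$. Iterate this along the radii $\rho+\rho_0(1-t^n)$, where $t<1$ and $t^{2\nu}>1/2$. The result is
$$E(\rho)\lesssim c^2+S(\rho).\tag{6}$$

Applying (5) $J$ times and then (6) yields $E(2h)\lesssim\lambda^Jc^2+S(2^{J+1}h)$. Finally, let $\varphi$ be the cutoff for $a=h$, $b=2h$. Then $\varphi r\in V$ agrees with $r$ at $x$, so $g(x)^2\le\|\varphi r\|^2\lesssim E(2h)$ by (3). Choosing $J$ large completes the proof. ∎

The resulting count resembles that of the adaptive partitions of Birman and Solomyak (1967).

**Proposition 2.** *Let $p$ be a probability measure on $[-R,R]$, $R\ge1$. If $c_n$ is the maximal gain after $n$ steps of a $\gamma$-run, then*
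$$c_*:=\min_{n<N}c_n\lesssim R^\nu N^{-\nu-1}.$$

*Proof.* Assume $c_*>0$. Give a node level $j\ge0$ if $2^{-j-1}<h\le2^{-j}$ there just before it is selected. An interval of length $2^{-j-1}$ contains at most $s$ nodes of level $j$. So the intervals of radius $K2^{-j}$ around these nodes have bounded overlap.

By Proposition 1 with $\theta=\gamma/2$, each such interval has mass $\gtrsim c_*2^{j\nu}$. In particular it meets $[-R,R]$. Therefore
$$N\lesssim\sum_{j\ge0}\min\big(R2^j,\ 2^{-j\nu}/c_*\big)\lesssim(R^\nu/c_*)^{1/(\nu+1)}.\qquad∎$$

### 3.2 Relating the Error to the Gain

It remains to bound the error when every gain is small. Positivity of $p$ makes the residual regular, and this is where $q$ enters.

**Proposition 3.** *For $x\notin X$ and $q\le j\le s$,*
$$|r^{(j)}(x)|\lesssim c\,h(x)^\beta D(x)^{q-j}.$$

*Proof.* We begin with an interior estimate. Suppose that $I=(x-\rho,x+\rho)$, $\rho\le1$, contains $m$ nodes. Suppose that $Lf$ is a measure on $I$ with $Lf\ge-b$ off the nodes, where $b\ge0$. We claim that
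$$|f^{(j)}(x)|\lesssim\rho^{-j}\Big(\sup_I|f|+b\rho^{2s}\Big)\qquad\text{if }j\le s\text{ and }j+2m\le2\nu.\tag{7}$$

Rescale $I$ to $(-1,1)$. The operator becomes $L_\rho=(\rho^2-\partial^2)^s$, whose coefficients are bounded. Let $T=L_\rho f$, and let $M$ be the bracket in (7). Fix a nonnegative cutoff $\chi$ supported in $(-1,1)$ and equal to $1$ near $0$. Let $\omega$ be the monic polynomial vanishing at the $m$ nodes.

Integration by parts gives $|T(\chi Q)|\lesssim M$ for polynomials $Q$ of bounded degree and coefficients. Since $\omega^2(T+b\rho^{2s})\ge0$, the choice $Q=\omega^2$ shows that $\int\chi\omega^2\,d|T|\lesssim M$.

As in Markov's error formula for Gaussian quadrature, any $\psi\in W^{2m,\infty}(-1,1)$ is the sum of its Hermite interpolant at the doubled nodes and a remainder bounded by $\|\psi\|_{W^{2m,\infty}}\omega^2$. The coefficients of the interpolant are $\lesssim\|\psi\|_{W^{2m,\infty}}$. Hence, for continuous $\psi$,
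$$|T(\chi\psi)|\lesssim M\|\psi\|_{W^{2m,\infty}}.$$

Let $\Phi$ be the fundamental solution of $L_\rho$ supported in $[0,\infty)$. Uniformly in $\rho$, it lies in $W^{2\nu,\infty}(-1,1)$ and is smooth away from $0$. Take $\psi=\Phi^{(j)}$. Then $L_\rho(\chi\psi)$ is $\delta_0^{(j)}$ plus a bounded function, and (7) follows. The pairing is justified by mollification, because $f,\Phi\in C^{2s-2}$ and $j\le2s-2$.

Now let $\rho$ be the distance from $x$ to its $q$-th nearest node, capped at $1$. Then $\rho\le h(x)$ and $m\le q-1$, so $q+2m\le2\nu$. If $\rho<1$, every $f\in V$ has $q$ zeros in $\bar I$, and (3) gives $P\lesssim\rho^qh(x)^\beta$ on $I$. If $\rho=1$, this bound is trivial. Applying (2) and (7) to $r$ gives
$$|r^{(q)}(x)|\lesssim c\,h(x)^\beta.$$
Together with $|r|\lesssim c$, this shows that all derivatives of $r$ up to order $q$ are $\lesssim c$.

Finally take $\rho=D(x)$, so that $m=0$. Let $Q$ be the Taylor polynomial of $r$ at $x$ of degree $q-1$. On $I$ we have $|r-Q|\lesssim c\,h(x)^\beta\rho^q$ and $|LQ|\lesssim c$. Apply (7) to $r-Q$ and use $\rho^{2s}\le h(x)^\beta\rho^q$. ∎

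**Proposition 4.** *For every probability measure on $[-R,R]$, $R\ge1$, and every $X$,*
$$\epsilon\lesssim R^{1/2}c^{\nu/(\nu+\beta)}.$$

*Proof.* Fix $\ell\in(0,1]$, and let $U$ range over the components of the open $2\ell$-neighbourhood of $X$. If $U$ has at least $q$ nodes, put $Q_U=0$. Otherwise let $Q_U$ be the polynomial of degree below $q$ that interpolates $r$ at $q$ points of $U$, including all its nodes.

In both cases $r-Q_U$ has $q$ zeros within $4q\ell$ of each $x\in U$. By Proposition 3 and Rolle's theorem,
$$|(r-Q_U)^{(j)}(x)|\lesssim c\,(h(x)+\ell)^\beta\ell^{q-j}\qquad(x\in U,\ j\le q).\tag{8}$$

Let $\varphi_U$ be a cutoff supported in $U$ that equals $1$ outside the two end layers of length $\ell$. On these layers $\ell\le D\le2\ell$. Put
$$\psi=\sum_U\varphi_U\,(r-Q_U),\qquad w=r-\psi.$$
Both functions lie in $V$. By (8), $|\psi|\lesssim c\ell^q$, and the derivatives of $w$ up to order $q$ are $\lesssim c$.

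Let $q<j\le s$. Then $w^{(j)}$ vanishes where $D<\ell$. Elsewhere, (8) and Proposition 3 give
$$|w^{(j)}|^2\lesssim c^2h^{2\beta}D^{-2\beta-1}\le c^2\,h\,D^{-2\beta-1}.$$

Let $I$ be a unit interval, and let $y_1<\dots<y_n$ be the nodes within distance $1$ of it. Since $h(y_i)\le y_{i+s-1}-y_i$ for all but the last $s-1$ indices, $\sum_ih(y_i)\lesssim1$. Consequently, for $t<1$,
$$\int_{I\cap\{D\le t\}}h\le t+2t\sum_ih(y_i)\lesssim t.$$
The bound $\lesssim t$ is trivial for $t\ge1$. Summing over dyadic ranges of $D\ge\ell$ gives $\|w\|_I\lesssim c\ell^{-\beta}$.

Take a cutoff $\chi$ equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. By (1),
$$\epsilon^2=\int\psi\,dp+\langle r,\chi w\rangle\lesssim c\ell^q+\epsilon R^{1/2}c\ell^{-\beta}.$$
If $c\le1$, choose $\ell^{\nu+\beta}=c$. Then $\epsilon^2\lesssim\ell^{2\nu}+\epsilon R^{1/2}\ell^\nu$, which proves the claim. If $c>1$, it follows from $\epsilon\lesssim1$. ∎

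**Theorem 1.** *Let $d=1$, $\nu\in\{3/2,5/2,\dots\}$ and $\gamma\in(0,1]$. For every probability measure on $[-R,R]$ and every $\gamma$-run,*
$$\epsilon_N\le C(\nu,\gamma,R)\,N^{-\alpha_\nu}.$$

*Proof.* Apply Proposition 4 at the step supplied by Proposition 2. The error does not increase afterwards, and $(\nu+1)\nu/(\nu+\beta)=\alpha_\nu$. ∎

## 4 SHARPNESS

A narrow component of the target can carry a large error while offering only small gains. This happens when its nodes form a Gauss rule. SBQ then spends its steps on a broad component that contributes less error.

**Proposition 5.** *Let $p$ be uniform on $[-\ell,\ell]$, $\ell\le1/4$, with Gauss–Legendre nodes $z_1<\dots<z_q$. Let $X$ consist of $z_1,\dots,z_j$ and any finite set outside $(-1,1)$.*

*(a) If $j<q$, then $g(z_{j+1})\ge(1-C\ell)\,c$.*

*(b) If $j=q$, then $c\lesssim\ell^{\nu+\beta}$.*

*Proof.* Let $\omega_j(y)=\prod_{i\le j}(y-z_i)$. Let $\chi$ be a cutoff supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Then $\chi\omega_j\in V$ has bounded norm.

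(a) The Gauss rule is exact for $\omega_j$ and has positive weights. Hence $\int\omega_j\,dp=a_j\ell^j$ with a constant $a_j>0$. For $f\in V$ and $|y|\le\ell$, divided differences give
$$f(y)=\omega_j(y)\big(f^{(j)}(0)/j!+O(\ell\|f\|)\big),$$
since $j+1\le s-1$. So the functionals $\int f\,dp/(a_j\ell^j)$ and $f(z_{j+1})/\omega_j(z_{j+1})$ on $V$ are both within $O(\ell)$ of $f^{(j)}(0)/j!$. Testing with $\chi\omega_j$ shows that the last functional has norm $\gtrsim1$.

The representers of the first two therefore make an angle $O(\ell)$. The absolute value of its cosine is $g(z_{j+1})/\epsilon$, and $c\le\epsilon$.

(b) Put $n=\nu+\beta=2\nu-q\le2q$. Let $e$ be the convolution of $k$ with the difference between $p$ and its Gauss rule, so that $r=\Pi e$. This difference annihilates polynomials of degree below $n$, and $k\in W^{2\nu,\infty}$. By Taylor's theorem, $|e^{(i)}|\lesssim\ell^n$ for $i\le q$. As $k$ is smooth and exponentially decaying away from $0$, also $\|(1-\chi)e\|\lesssim\ell^n$.

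Let $Q$, of degree below $q$, interpolate $e$ at $z_1,\dots,z_q$. Its coefficients are $O(\ell^n)$. The function $f=\chi(e-Q)$ lies in $V$ and satisfies
$$|f|\lesssim\ell^n|\chi\omega_q|\lesssim\ell^nP,\qquad\|e-f\|\lesssim\ell^n.$$
Thus $|r|=|f+\Pi(e-f)|\lesssim\ell^nP$. ∎

**Theorem 2.** *Let $d=1$, $\nu\in\{3/2,5/2,\dots\}$ and $\gamma\in(0,1)$. There are $R,a>0$ such that, for every $N$, some probability measure on $[-R,R]$ admits a $\gamma$-run with*
$$\epsilon_N\ge aN^{-\alpha_\nu}.$$
*For $\nu=3/2$ and any $\gamma\in(0,1]$, the measure can be chosen so that this holds for every $\gamma$-run whose first step is exact.*

*Proof.* Fix a small $\theta<1/2$, take $K$ from Proposition 1, and let $R\ge2K+3$. Let $p=p_0+p_1$, where both parts have mass $1/2$, $p_0$ is uniform on $\{R-1\le|x|\le R\}$, and $p_1$ is uniform on $[-\ell,\ell]$. In this proof $r_i,g_i,c_i$ refer to $p_i$ and the current nodes, so that $r=r_0+r_1$.

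Let $Z$ be the closed $K$-neighbourhood of the support of $p_0$. Proposition 1 gives
$$g_0\le\theta c_0\ \text{ off }Z,\qquad g_1\le\theta c_1\ \text{ on }Z.\tag{9}$$

Consider any set of at most $N$ nodes. It cuts $[R-1,R]$ into gaps, the longest of which has length $t\ge1/(N+1)$. On that gap $h\lesssim t$, so $P\lesssim t^\nu$ by (3). A smooth bump $\varphi$ of height one in the gap gives
$$t\lesssim\int\varphi\,dp_0=\int r_0\,L\varphi\lesssim c_0\,t^\nu\,t^{-2\nu}.$$
Hence
$$c_0\gtrsim N^{-\nu-1}.\tag{10}$$

Choose $\ell^{\nu+\beta}$ to be a small constant times $N^{-\nu-1}$. Then the factor in Proposition 5(a) is at least $1-\theta$, and in case (b) we have $c_1\le\theta c_0$.

Define the run as follows. If $c_0\ge c_1$, select a point with $g_0\ge(1-\theta)c_0$. It lies in $Z$ by (9). If $c_1>c_0$, then not all Gauss nodes have been used, and we select the next one.

With $m=\max(c_0,c_1)$, (9) shows that $c\le(1+\theta)m$ and that the selected point has gain at least $(1-2\theta)m$. For small $\theta$ this is a $\gamma$-run.

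After $N$ steps, $[-\ell,\ell]$ contains at most $q$ nodes. A bump of height one in its longest gap lies in $V$, has norm $\lesssim\ell^{-\nu}$, and has integral $\gtrsim1$. So $\epsilon_N\gtrsim\ell^\nu\gtrsim N^{-\alpha_\nu}$.

For $\nu=3/2$ we have $q=1$ and $z_1=0$. Choose $\theta$ with $2\theta<\gamma(1-\theta)$. As $R\to\infty$ and $\ell\to0$, the even function $k*p$ tends to $k/2$ in $C^2$ on $|x|\le R/2$. Elsewhere it is at most $k(0)/4+o(1)$. Since $k$ has a unique maximum at $0$ and $k''(0)<0$, an exact first step selects $0$ once $R$ is large and $\ell$ is small.

As long as the later nodes lie in $Z$, we have $c_1\le\theta c_0$. Then $g\le2\theta c_0$ off $Z$, while $c\ge(1-\theta)c_0$. By induction all later nodes lie in $Z$, and the same bump gives the bound. ∎

## 5 HIGHER DIMENSIONS

Now let $d\ge2$ and $s>d$, so that $\nu>1$. Fix
$$1<\tau<\min(\nu,3/2),\qquad0<\sigma<\min(1,s-d).$$
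Note that $s-\tau>1$. Fix real cutoffs $\chi,\chi_1,\chi_2$, each equal to $1$ near the support of the previous one, and put $\tilde r=\chi_1r\in V$.

We use three standard facts (Taylor, 1981; Meyer, 1992).

- The kernels of $\Lambda^{\pm2s}$ are smooth and rapidly decreasing away from $0$, and that of $\Lambda^{2s}$ is $O(|x|^{-d-2s})$.
- The commutator $[\Lambda^{2s},\chi]$ is bounded from $H^{s-1}$ to $H^{-s}$.
- For sufficiently smooth, compactly supported orthonormal wavelets, $\|f\|_t^2$ is equivalent to the sum of the squared coefficients of $f$, weighted by $D^{-2t}$ at the dyadic scale $D\le1$.

### 5.1 Regularity of the Residual

**Proposition 6.** *We have $\|\tilde r\|_\tau\lesssim c$. For every $D>0$, the $L^2$ norm of $\tilde r$ over the $D$-neighbourhood of $X$ is $\lesssim cD^\tau$.*

*Proof.* For a node $x$, let $a(x)\lesssim1$ be the supremum of $|\nabla f(x)|$ over the unit ball of $V$. Since $\mathcal H$ embeds in $C^{1,\tau-1}$,
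$$P(y)\lesssim a(x)|y-x|+|y-x|^\tau.\tag{11}$$
We claim that, for $D\le1$, every $D$-separated set $S$ of nodes in a fixed ball satisfies
$$\sum_{x\in S}\big(a(x)D+D^\tau\big)^2\lesssim D^{2\tau-d}.\tag{12}$$

The nodes with $a(x)\le D^{\tau-1}$ obey this bound because $|S|\lesssim D^{-d}$. Group the others by $a(x)\asymp\rho^{\tau-1}$, with $\rho\in[D,1]$ dyadic. Around such a node, on a ball whose radius is a small multiple of $\rho$, some $f\in V$ has $|\nabla f-\nabla f(x)|\le|\nabla f(x)|/2$ with $\nabla f(x)\ne0$.

The nodes in this ball are zeros of $f$, so they lie on a Lipschitz graph. At most $O((\rho/D)^{d-1})$ of them belong to $S$. The group is covered by $O(\rho^{-d})$ such balls, and so contributes $\lesssim\rho^{2\tau-3}D^{3-d}$. Summing over $\rho$ proves (12), since $\tau<3/2$.

The second assertion follows from (2), (11) and (12), with $S$ maximal. It is trivial for $D>1$.

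For the first assertion, let $T=\Lambda^{2s}r$. Call $\varphi$ a bump at scale $D\le1$ if it is supported within $O(D)$ of a grid cube of side $D$ and $|\nabla^j\varphi|\lesssim D^{-j}$ up to a fixed large order. If it lies within $O(D)$ of a node $x$, then
$$|\Lambda^{2s}\varphi(y)|\lesssim D^{-2s}(1+|y-x|/D)^{-d-2s}.$$
By (2) and (11), $|T(\varphi)|\lesssim cD^{-2\nu}(a(x)D+D^\tau)$. For a family of such bumps in a fixed ball, boundedly many per cube, (12) gives
$$\sum_\varphi|T(\varphi)|^2\lesssim c^2D^{2\tau-d-4\nu}.\tag{13}$$
At scale $1$, (13) holds by (2) whether or not the bumps are near nodes.

To treat bumps far from the nodes, take Whitney cubes $W$ for $\mathbb R^d\setminus X$, subdivided to have side at most $1$. By positivity, $p(W)\le T(\varphi_W)$ for a bump $\varphi_W\ge1_W$ supported off $X$. So (13) gives $\sum p(W)^2\lesssim c^2\rho^{2\tau-d-4\nu}$ over the cubes of side $\rho$ in a fixed ball.

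A bump at scale $D$ whose distance from $X$ is a large multiple of $D$ has $T(\varphi)=\int\varphi\,dp$. It meets boundedly many Whitney cubes, all of side $\gtrsim D$. Summing over $\rho\gtrsim D$ shows that (13) holds for these bumps too.

Thus the squared wavelet coefficients of $T$ at scale $D$ near the support of $\chi_2$ sum to $\lesssim c^2D^{2\tau-4s}$. Using this with a slightly larger $\tau$ gives $\|\chi_2T\|_{\tau-2s}\lesssim c$. Finally,
$$\tilde r=\chi_1\Lambda^{-2s}\chi_2T+\chi_1\Lambda^{-2s}(1-\chi_2)\Lambda^{2s}r.$$
The operator acting on $r$ in the last term has a smooth, rapidly decreasing kernel, and $|r|\lesssim c$. ∎

### 5.2 Averaging the Posterior Variance

We now test (1) with the posterior variance $P^2$ itself. We split it by frequency as in Bony's (1981) paraproduct. The leading term is small because $V$ is invariant under multiplication.

**Proposition 7.** *With $\kappa=(c/\epsilon)^{1/(s-\tau)}\le1$,*
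$$\int\chi^2P^2\,dp\lesssim\epsilon\kappa^\sigma.$$

*Proof.* Work with complex functions, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $\zeta\in\mathbb R^d$ put
$$J=\langle\zeta\rangle,\qquad u_\zeta=\Pi\Lambda^{-2s}(\chi e^{i\zeta\cdot x}).$$
Then $\|u_\zeta\|\lesssim J^{-s}$. The function $A(\xi,\zeta)=\widehat{\chi u_\zeta}(\xi)=\langle u_\zeta,u_\xi\rangle$ is Hermitian, and it is integrable because $s>d$. It is the Fourier transform of $\chi(x)\chi(y)k_X(x,y)$ at $(\xi,-\zeta)$, where $k_X$ is the reproducing kernel of $V$.

Since $k_X(x,x)=P(x)^2$, inversion gives
$$\chi^2P^2=\frac2{(2\pi)^d}\operatorname{Re}\int F_\zeta\,d\zeta,\qquad\widehat{F_\zeta}(\xi-\zeta)=1_{|\xi|>|\zeta|}\,A(\xi,\zeta).$$
Here $\|F_\zeta\|\lesssim\|\chi u_\zeta\|\lesssim J^{-s}$, so $\chi^2P^2\in V$. By (1), (2) and the off-diagonal decay of $\Lambda^{2s}$,
$$\int\chi^2P^2\,dp\lesssim c+\int|\langle F_\zeta,\tilde r\rangle|\,d\zeta.\tag{14}$$

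We claim that every $v\in V$ satisfies
$$|\langle F_\zeta,v\rangle|\lesssim J^{-s}\big(J\|v\|_{s-1}+J^s\|v\|_0\big).\tag{15}$$
Let $w=e^{i\zeta\cdot x}v$. Since $\chi w\in V$,
$$|\langle u_\zeta,\chi w\rangle|=\Big|\int\chi^2v\Big|\lesssim\|v\|_0.$$
By the commutator bound,
$$|\langle\chi u_\zeta,w\rangle-\langle u_\zeta,\chi w\rangle|\lesssim J^{-s}\|w\|_{s-1}\lesssim J^{-s}\big(\|v\|_{s-1}+J^{s-1}\|v\|_0\big).$$
Lastly, $\langle F_\zeta,v\rangle-\langle\chi u_\zeta,w\rangle$ equals
$$(2\pi)^{-d}\int\Big[1_{|\xi|>|\zeta|}\langle\xi-\zeta\rangle^{2s}-\langle\xi\rangle^{2s}\Big]A(\xi,\zeta)\,\overline{\hat v(\xi-\zeta)}\,d\xi.$$
The bracket is $O(J\langle\xi\rangle^s\langle\xi-\zeta\rangle^{s-1})$ for $|\xi|>2|\zeta|$, and $O(\langle\xi\rangle^sJ^s)$ otherwise. The Cauchy–Schwarz inequality proves (15).

Before applying (15), we remove the low frequencies of $\tilde r$ while staying in $V$. Let $f$ be the Fourier truncation of $\tilde r$ to $|\xi|\le J$. Let $\varphi$ equal $1$ on $X$ and vanish outside its $1/J$-neighbourhood, with $|\nabla^j\varphi|\lesssim J^j$. Then $v=\tilde r-f+\varphi f$ lies in $V$.

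Proposition 6 gives $\|\tilde r-f\|_0\lesssim cJ^{-\tau}$, and $\|f\|_t\lesssim cJ^{t-\tau}$ for fixed $t\ge\tau$. It also shows that $f$ has $L^2$ norm $\lesssim cJ^{-\tau}$ on the union of the grid cubes of side $1/J$ that meet the support of $\varphi$. The Leibniz rule and interpolation on these cubes give
$$\|\varphi f\|_t\lesssim cJ^{t-\tau}$$
for $t=0$ and $t=\lceil s\rceil$, and hence for all $t$ in between. Therefore
$$\|\tilde r-v\|\lesssim cJ^{s-\tau},\qquad\|v\|_0\lesssim cJ^{-\tau},\qquad\|v\|_{s-1}\lesssim\|\tilde r\|_{s-1}+cJ^{s-1-\tau}.$$

Interpolation between $H^\tau$ and $H^s$ gives $\|\tilde r\|_{s-1}\lesssim\epsilon\kappa$. So (15) yields
$$|\langle F_\zeta,\tilde r\rangle|\lesssim J^{-s}\epsilon\big((J\kappa)^{s-\tau}+J\kappa\big).$$
The left side is also $\lesssim J^{-s}\epsilon$. It is therefore $\lesssim J^{-s}\epsilon\min(1,J\kappa)\le J^{\sigma-s}\epsilon\kappa^\sigma$. Insert this in (14), and use $s-\sigma>d$ and $c\le\epsilon\kappa^\sigma$. ∎

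**Theorem 3.** *Let $d\ge2$, $s>d$, $\gamma\in(0,1]$ and*
$$\alpha<1+\frac{\min(1,\,s-d)}{\max(d,\,2s-3)}.$$
*For every probability measure on a ball of radius $R$ and every $\gamma$-run, $\epsilon_N\le C(\nu,d,\gamma,\alpha,R)\,N^{-\alpha}$.*

*Proof.* By letting $\sigma$ and $\tau$ approach their upper limits, it suffices to treat $\alpha=1+\sigma/(2s-2\tau)$. Take $\chi=1$ on the ball. By (1), (2) and Proposition 7,
$$\epsilon^4\le c^2\int P^2\,dp\lesssim c^2\epsilon\,(c/\epsilon)^{\sigma/(s-\tau)}.$$
This says that $(c/\epsilon)^2\gtrsim\epsilon^{1/\alpha}$. Hence $\epsilon_{n+1}^2\le\epsilon_n^2(1-a\epsilon_n^{1/\alpha})$ for some $a>0$. It follows that $\epsilon_n^{-1/\alpha}$ grows by at least $a/(2\alpha)$ at every step. ∎

## 6 DISCUSSION

### 6.1 Targets with Unbounded Support

The target in Theorem 2 depends on $N$. If unbounded support is allowed, the same exponent is sharp for a single target.

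**Proposition 8.** *If $p$ has finite moments of all orders, Theorem 1 holds with any exponent below $\alpha_\nu$, and Theorem 3 holds with the same range of exponents. The constants now depend on $p$. In the setting of Theorem 1 with $\gamma<1$, some such $p$ has a $\gamma$-run with $\epsilon_N\ge N^{-\alpha_\nu}/\log N$ for infinitely many $N$.*

*Proof.* Let $t(R)=p(|x|>R)$. In Proposition 2, the nodes whose intervals miss $[-R,R]$ number $\lesssim t(R)/c_*$. In Proposition 4, the bound on $\epsilon^2$ acquires a term $O(c\,t(R))$. Proposition 7 holds uniformly over translates of $\chi$, so $\int P^2\,dp\lesssim R^d\epsilon\kappa^\sigma+t(R)$.

Take $R=\max(1,c^{-\delta})$, with $c_*$ in place of $c$ in the first case. The tail terms become negligible. Since $c\gtrsim\epsilon^2$, the powers of $R$ change the exponents by only $O(\delta)$.

For the lower bound let $p=\sum_{j\ge0}p_j$. Here $p_0$ is uniform on a unit interval, and for $j\ge1$, $p_j$ is uniform on an interval of radius $\ell_j\le1/4$. Space the centres so that the $(K(\nu,\theta2^{-j})+1)$-neighbourhoods of the centres are disjoint. Choose masses $m_j>0$ that make all moments finite.

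At each step take a component with the largest maximal gain $m$. If $j\ge1$ and it has an unused Gauss node, select the next one. Otherwise select a point where its gain is at least $(1-\theta)m$. For small $\ell_j$, Propositions 1 and 5(a) show that $c\le(1+2\theta)m$ and that the selected point has gain at least $(1-3\theta)m$. So this is a $\gamma$-run for small $\theta$.

Let $\ell_j^{\nu+\beta}$ be a small constant times $N_j^{-\nu-1}$. By (10) and Proposition 5(b), component $j$ receives at most $q$ of the first $N_j$ nodes. Thus $\epsilon_{N_j}$ is at least a constant times $m_jN_j^{-\alpha_\nu}$, and it remains to choose each $N_j$ large. ∎

### 6.2 Comparison of Rates

Table 1 lists exponents valid for all compactly supported targets. On the line, maximising $|r|$ attains the optimal exponent. That rule is therefore strictly better than SBQ in the worst case, although SBQ makes the larger reduction in error from any given node set.

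| $d$ | $\nu$ | earlier bound for SBQ | this paper | optimal rule |
|---|---|---|---|---|
| 1 | 3/2 | 1/2 | 15/8 | 2 |
| 1 | 5/2 | 1/2 | 35/12 | 3 |
| 1 | 7/2 | 1/2 | 63/16 | 4 |
| 1 | 9/2 | 1/2 | 33/8 | 5 |
| 2 | 3/2 | 1/2 | any value below 5/4 | 5/4 |
| 2 | 5/2 | 1/2 | any value below 5/4 | 7/4 |
| 3 | 5/2 | 1/2 | any value below 6/5 | 4/3 |

*Table 1: Convergence exponents. The new entries for $d=1$ are sharp for every $\gamma<1$.*

## 7 CONCLUSIONS

For half-integer Matérn kernels of order at least $3/2$ on the line, and any fixed positive tolerance, the worst-case error of SBQ has order exactly $N^{-\nu(\nu+1)/\lfloor4\nu/3\rfloor}$. In higher dimensions, convergence faster than $1/N$ holds for every target with finite moments of all orders precisely when $s>d$.

### 7.1 Future Work

For $\nu\ge5/2$ the lower bound uses the tolerance to place the Gauss nodes, so exact maximisation might have an exponent larger than $\alpha_\nu$. For $d\ge2$ we know Theorem 3 to be sharp only in the plane with $\nu\le3/2$. An improvement for large $\nu$ may need an analogue of Proposition 2, whose proof fails when many nodes lie near an algebraic hypersurface. Our upper bounds also use gains at points outside the support of $p$, so they do not cover a search confined to a finite pool.
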